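# Model-Parallel ADMM for Graph-Augmented MLPs Reaches Zero Objective Without Fitting the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pdADMM-G algorithm of Wang et al. trains the layers of a Graph-Augmented Multi-Layer Perceptron (GA-MLP) in parallel by replacing the layer equations with quadratic penalties. Its convergence theory concerns stationary points. We ask which classifiers these points are, and to what value the objective converges, for ReLU activations and cross-entropy. We show that every stationary point is a constant classifier. We then analyze the iterates without assuming coercivity or boundedness. For every graph, depth, width and penalty, the objective tends to zero unless the output weights of two classes merge along a subsequence. If the last hidden activations stay bounded, the limit is one of finitely many numbers determined by the class sizes and the penalty. For two classes and Robbins–Monro step sizes we prove a zero–one law: on any dataset, an objective that once falls below the value of the best constant classifier converges to zero. This need not reflect learning. With one hidden layer and imbalanced noisy labels, the cross-entropy of the trained network is unbounded along the same run.

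## I. Introduction

GA-MLP models propagate node features over a graph once and then apply an ordinary MLP to each node [2]. Wang et al. [1] train them with pdADMM-G, an Alternating Direction Method of Multipliers (ADMM) in which every layer has its own copy of its input and output. The layer equations are enforced by a quadratic penalty with a fixed weight $\nu$, so that all layers can be updated at once.

Two facts support this design. The relaxed problem formally approaches the training problem as $\nu\to\infty$. Moreover, if its objective is coercive, the iterates have limit points and all of them are stationary [1].

This leaves a basic question open: *which classifiers are these stationary points, and what does the limiting objective say about the data?* One would expect approximations of the local minima of the network loss, with values that reflect how informative the graph is.

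We answer the question for the ReLU activation and cross-entropy loss used in the experiments of [1]. Here the objective is not coercive. Shrinking one layer and enlarging the next preserves the network but lowers the penalty, so the auxiliary variables can store the labels at an arbitrarily small cost. The existence of such points is easy to see. Our main task is to prove that the algorithm is driven toward them, even when the network has a single hidden neuron and $\nu$ is arbitrarily large. Our contributions are as follows:

- We prove that all stationary points are constant classifiers. With weight decay $\lambda$, we give a data-independent bound on the relaxed error in terms of $\lambda\nu$.
- We describe the limit of the objective by a partition of the classes. The result allows unbounded iterates and needs no condition on the features or the architecture.
- For two classes and Robbins–Monro steps, we prove that only two limits are possible: zero, and the value of the best constant classifier.
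- For one hidden layer, we prove that the loss of the trained network can be unbounded while the objective and all residuals tend to zero.

Section II discusses earlier work, and Section III states the problem and the algorithm. Section IV presents the results, Section V gives examples, and Section VI concludes. Full proofs are in the Appendix.

## II. Related Work

**Training with Auxiliary Variables.** Penalty formulations of network training go back to Carreira-Perpiñán and Wang [3], and ADMM versions appear in [4], [5], [1]. The guarantees in [5], [1], and those of Zeng et al. [6] for block coordinate descent, give stationarity under hypotheses that supply a limit point. Akiyama [7] proved that block coordinate descent reaches an arbitrarily small objective. That result uses the squared loss, linearly independent inputs, and either strictly increasing activations or ReLU with skip connections. Our zero-objective theorems hold for plain ReLU networks and arbitrary inputs, including data that no network can fit.

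**Fidelity of the Relaxation.** The closest work is that of Liu, Gu and Ng [8], [9]. They point out that a small objective with constant penalty weights does not imply a small network loss, observe this gap numerically, and introduce adaptive weights that remove it. We prove when the iterates of a fixed-penalty algorithm must produce the gap. Zach and Estellers [10] found that lifted networks tend to remain nearly linear. In predictive coding, which uses a similar objective, Innocenti et al. [11] showed that the equilibrated energy of a linear network is a squared loss rescaled by the weights. Kinghorn et al. [12] observed a growing imbalance between layers.

**Rescaling Symmetry.** Du, Hu and Lee [13] proved that gradient flow on a homogeneous network conserves the differences between squared layer norms. Lemma 2 is a counterpart of their identity, with a source term of fixed sign. Looking for iterates at which the gradient is small even after multiplication by the norm is an idea of Cerami [14].

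## III. The pdADMM-G Algorithm

### A. Problem Formulation

| Notation | Description |
|---|---|
| $L\ge2$ | Number of layers. |
| $n$, $C\ge 2$ | Numbers of labeled nodes and of classes. |
| $m_c\ge1$ | Number of labeled nodes in class $c$. |
| $y_i$, $Y$ | Label of node $i$, and the $C\times n$ one-hot label matrix. |
| $W_l,b_l$ | Weights and bias of layer $l$. |
| $p_l,z_l,q_l$ | Input, preactivation and output of layer $l$, with one column per node. |
| $w_c$ | Row $c$ of $W_L$. |
| $\overline W_L$ | $W_L$ with the mean row subtracted from every row. |
| $\pi$, $G$ | Columnwise softmax of $z_L$, and $G=\pi-Y$. |

The input $p_1=X$ holds the augmented features of the labeled nodes. The graph enters only through $X$, which is arbitrary, as are the hidden widths. The activation is $f(t)=\max(t,\alpha t)$ with $0\le\alpha<1$. The risk is $R(z)=\sum_i\ell(z_{\cdot i},y_i)$, where $\ell(\zeta,y)=\log\sum_c e^{\zeta_c}-\zeta_y$. Thus $\nabla R(z_L)=G$. Unmarked norms are Frobenius norms, and $\circ$ is the entrywise product. Define the residuals

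$$r_l=z_l-W_lp_l-b_l\mathbf 1^T\quad(l\le L),\qquad e_l=q_l-f(z_l),\quad s_l=p_{l+1}-q_l\quad(l<L).$$

**Problem 1.** Minimize $R(z_L)$ subject to $r_l=0$, $e_l=0$ and $s_l=0$ for all $l$.

The value of Problem 1 at given weights and biases is the *forward loss* $\mathcal R$ of the network. The relaxation in [1] is the following.

**Problem 2.** Minimize $F=R(z_L)+\frac\nu2\sum_{l\le L}\|r_l\|^2+\frac\nu2\sum_{l<L}\|e_l\|^2$ subject to $s_l=0$ for all $l<L$.

Fix $l<L$ and $t>0$. Multiplying $(W_l,b_l,z_l,q_l,p_{l+1})$ by $t$ and dividing $W_{l+1}$ by $t$ multiplies $r_l,e_l,s_l$ by $t$ and changes no other term. Letting $t\to0$ shows that $F$ is not coercive.

### B. The Updates

The augmented Lagrangian is $L_\rho=F+\sum_{l<L}\big(\langle u_l,s_l\rangle+\frac\rho2\|s_l\|^2\big)$. Iteration $k$ of pdADMM-G performs these steps, each in parallel over $l$:

$$p_l^{k+1}=p_l^k+\big(\nu (W_l^k)^Tr_l^k-u_{l-1}^k-\rho s_{l-1}^k\big)/\tau_l^k\qquad(l\ge2),\tag{1}$$

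$$W_l^{k+1}=W_l^k+\nu\big(z_l^k-W_l^kp_l^{k+1}-b_l^k\mathbf 1^T\big)(p_l^{k+1})^T/\theta_l^k,\tag{2}$$

$$b_l^{k+1}=\big(z_l^k-W_l^{k+1}p_l^{k+1}\big)\mathbf 1/n,\tag{3}$$

$$z_l^{k+1}\in\arg\min_z\ \|z-W_l^{k+1}p_l^{k+1}-b_l^{k+1}\mathbf 1^T\|^2+\|q_l^k-f(z)\|^2+\|z-z_l^k\|^2\quad(l<L),\tag{4}$$

$$z_L^{k+1}=\arg\min_z\ R(z)+\tfrac\nu2\|z-W_L^{k+1}p_L^{k+1}-b_L^{k+1}\mathbf 1^T\|^2,\tag{5}$$

$$q_l^{k+1}=\frac{\rho p_{l+1}^{k+1}+u_l^k+\nu f(z_l^{k+1})}{\rho+\nu},\qquad u_l^{k+1}=u_l^k+\rho s_l^{k+1}.\tag{6}$$

These are the updates in the appendix of [1], with the bias subproblem solved exactly, as in its Algorithm 1. Step (6) gives $u_l=\nu e_l$ after every iteration. Discarding the first iteration if necessary, we assume that this also holds at $k=0$. We write $E_k$ for the value of $L_\rho$ at iterate $k$ and call it the *objective*.

## IV. Convergence Analysis

We first define the stationary points and the numbers that will appear as limits.

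**Definition 1 (Stationary Point).** A point is stationary if all partial derivatives of $L_\rho$ vanish there, where $f'(0)$ may take any value in $[\alpha,1]$, separately in each entry.

**Definition 2 (Feature-Free Values).** For a set $B$ of classes, let

$$h(B)=\inf_{\beta,\,\zeta_i\in\mathbb R^B}\ \sum_{i:\,y_i\in B}\Big(\ell(\zeta_i,y_i)+\frac\nu2\|\zeta_i-\beta\|^2\Big).$$

For a partition $\mathcal P$ of the classes, let $h(\mathcal P)=\sum_{B\in\mathcal P}h(B)$. Let $h_0=h(\{1,\dots,C\})$.

Thus $h_0$ is the objective of the best constant classifier, and $h(B)=0$ for a single class. These numbers depend only on $\nu$ and the class sizes. Since $\ell$ is $\sqrt2$-Lipschitz, $h(B)$ lies within $m_B/\nu$ of the entropy $\sum_{c\in B}m_c\log(m_B/m_c)$, where $m_B=\sum_{c\in B}m_c$.

The first theorem does not depend on the algorithm.

**Theorem 1 (Stationary Points).** *Add $\frac\lambda2\sum_l\|W_l\|^2$ to $F$, where $\lambda\ge0$. Every stationary point satisfies*

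$$\|W_L^TG\|^2\le\lambda\nu\,\|\overline W_L\|^2 .$$

*(1) If $\lambda=0$, all rows of $W_L$ are equal, so the network gives the same class probabilities to every input.*

*(2) If $C=2$ and $w_1\ne w_2$, then $\sum_i(1-\pi_{y_ii})^2\le\lambda\nu/2$.*

*Sketch of proof.* Differentiate along the rescaling of the last hidden layer. ∎

By part (2), weight decay with $\lambda\nu\ll n$ still forces the auxiliary logits to fit almost all labels, even random ones. From now on $\lambda=0$, as in [1]. Part (1) then shows that a useful analysis must allow unbounded iterates. Put $N_k^2=1+\sum_l\big(\|W_l^k\|^2+\|p_l^k\|^2\big)$.

**Assumption 1.** We have $\rho>4\nu$. For some $\theta_0>0$ and all $k,l$,

$$\tau_l^k\ge\rho+\nu\|W_l^k\|_{\rm op}^2,\qquad\theta_l^k\ge\max\big(\theta_0,\nu\|p_l^{k+1}\|_{\rm op}^2\big).\tag{7}$$

In addition, one of the following rules is used.

- **Rule A (layerwise steps).** For some $\kappa$, we have $\tau_l^k\le\kappa(1+\|W_l^k\|^2)$ and $\theta_l^k\le\kappa(1+\|p_l^{k+1}\|^2)$.
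- **Rule B (Robbins–Monro steps).** We have $\tau_l^k=\theta_l^k=N_k^2/\eta_k$, where $\eta_k>0$, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.

Assumption 1 is in force from now on. The condition on $\rho$ is that of [1], and (7) implies the step conditions of [1]. Rule A keeps the step parameters within a constant factor of the bounds in (7). Rule B satisfies (7) whenever $\sup_k\eta_k$ is small enough (Appendix B).

We write $\Delta x=x^{k+1}-x^k$ and omit the index $k$ when it is clear. Constants in $O(\cdot)$ may depend on the problem and the run, but not on $k$. Define $d_k\ge0$ and, for $k\ge1$, $\varepsilon_k$ by

$$d_k^2=\sum_l\big(\tau_l\|\Delta p_l\|^2+\theta_l\|\Delta W_l\|^2+\|\Delta z_l\|^2+\|\Delta q_l\|^2\big),\qquad\varepsilon_k=d_{k-1}+d_k,$$

where terms for variables that are not updated are omitted. We measure the size of an iterate by

$$P_k=\sum_l(1+\|W_l\|)(1+\|p_l\|),\qquad M_k=P_k+\sum_l\sqrt{\theta_l}\,\|W_l\|+\sum_{l\ge2}\sqrt{\tau_l}\,(1+\|p_l\|).$$

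The first lemma is the part of the analysis in [1] that does not use coercivity.

**Lemma 1 (Descent).** *There is $c_1>0$ such that $E_k-E_{k+1}\ge c_1d_k^2$ and $E_k>0$ for all $k$. Hence $E_k$ decreases to a limit $E_\infty\ge0$, and $\sum_k\varepsilon_k^2<\infty$. The risk $R(z_L)$ and all residuals are bounded.*

*Sketch of proof.* The primal decrease exceeds the increase caused by the dual step. ∎

The second lemma carries the rescaling symmetry over to the discrete updates.

**Lemma 2 (Balance Identity).** *For $l<L$ and $k\ge1$,*

$$\nu\big(\|r_l\|^2+\|e_l\|^2\big)=\theta_{l+1}\langle\Delta W_{l+1},W_{l+1}\rangle-\theta_l\langle\Delta W_l,W_l\rangle-\tau_{l+1}\langle\Delta p_{l+1},p_{l+1}\rangle+O(\varepsilon_kP_k).\tag{8}$$

*For $l=L-1$, the first inner product may be replaced by $\langle\Delta W_L,\overline W_L\rangle$.*

*Sketch of proof.* Pair each update with the variable it updates, and use $f(t)=f'(t)t$. ∎

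The right side of (8) is $O(\varepsilon_kM_k)$. Since $M_k$ may diverge, knowing that $\varepsilon_k\to0$ is not enough. Call an infinite set of iterations *good* if $\varepsilon_kM_k\to0$ along it.

**Lemma 3 (Good Iterations).** *A good set exists. Under Rule A there is a good set of density one, and every infinite set on which $N_k$ is bounded is good. Along a good set, $r_l,e_l,s_l\to0$ for $l<L$, and*

$$W_L^TG\to0,\qquad P_k\|G\mathbf 1\|\to0,\qquad\langle G,W_Lp_L\rangle\to0 .\tag{9}$$

*Sketch of proof.* Square-summable steps limit the growth of the iterates, so that $\sum_kM_k^{-2}=\infty$. ∎

We can now describe the limit of the objective for any number of classes.

**Theorem 2 (Limit of the Objective).** *For every good set there are a partition $\mathcal P$ of the classes and an infinite subset along which:*

*(1) $w_a-w_c\to0$ whenever $a$ and $c$ lie in the same block;*

*(2) $\pi_{ci}\to0$ whenever $c$ and $y_i$ lie in different blocks;*

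*(3) $E_\infty\le h(\mathcal P)$, with equality if $p_L$ is bounded on this subset.*

*Sketch of proof.* A convexity inequality turns (9) into $\pi_{ci}\|w_c-w_{y_i}\|\to0$. The blocks are the groups of classes that remain confused in the limit. ∎

In particular, if $p_L^k$ is bounded, then $E_\infty$ belongs to a finite set that does not depend on the graph, the features or the architecture.

**Corollary 1 (Layerwise Steps).** *Assume Rule A.*

*(1) If, for some $\delta>0$, the rows of $W_L^k$ are pairwise at least $\delta$ apart on a set of iterations of positive upper density, then $E_\infty=0$.*

*(2) If $E_k<h_0$ for some $k$, then $N_k\to\infty$. The iterates then have no limit point.*

Theorem 2 allows the rows of $W_L$ to merge while $p_L$ diverges. Under Rule B, the sign of the left side of (8) prevents this from happening to all rows at once.

**Theorem 3 (Zero–One Law).** *Assume Rule B. Either $E_\infty=h_0$, or $E_\infty\le h(\mathcal P)$ for a partition with at least two blocks. In particular, for two classes,*

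$$E_\infty\in\{0,h_0\}$$

*for every $X$, every architecture, every $\nu$ and every initial point.*

*Sketch of proof.* By (8), $\|\overline W_L\|^2-\|W_{L-1}\|^2-\|p_L\|^2$ increases up to summable errors. Thus $p_L$ is bounded whenever $\overline W_L$ is. ∎

For two classes, no local minimum of Problem 1 can therefore hold the objective at a value in $(0,h_0)$, however large $\nu$ is. A simple initialization selects the limit zero.

**Corollary 2 (Zero Objective).** *Assume $C=2$ and Rule B. Initialize the hidden variables by a forward pass with any weights. Set $u_l=0$ and $W_L=0$, and let $(b_L,z_L)$ attain $h_0$. If the columns of $p_L^0$ have different means in the two classes, then $E_k\to0$.*

It remains to ask what happens to the network itself. For two classes, let its *score* $g_i$ be the first forward logit of node $i$ minus the second.

**Assumption 2.** We have $m_1>2m_2$. For every network of the given architecture, fewer than $m_1-2m_2$ nodes of class 1 score strictly above all nodes of class 2.

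Section V shows that imbalanced noisy labels satisfy this assumption with high probability.

**Theorem 4 (Unbounded Forward Loss).** *Let $L=2$ and $C=2$, and let Assumption 2 hold. Under either rule, if $E_k\to0$, then the forward loss $\mathcal R_k$ at iterate $k$ satisfies*

$$\limsup_{k\to\infty}\frac{\mathcal R_k}{\log(1/E_k)}>0 .$$

*In particular, under Rule B, every run whose objective falls below $h_0$ has $E_k\to0$ and $\limsup_k\mathcal R_k=\infty$.*

*Sketch of proof.* Along a subsequence, the gap between the auxiliary and forward scores of each node is proportional to its error probability, up to a factor of two. The bias update balances these probabilities between the classes. This is incompatible with small forward loss. ∎

## V. Examples

The following examples are exact consequences of Section IV.

### A. Seven Nodes

Take scalar features, with class 1 at $1,2,3,4,5$ and class 2 at $0,7$. Use one hidden neuron. Every score is monotone in the feature, so no node of class 1 scores above both nodes of class 2. Hence Assumption 2 holds. Initialize as in Corollary 2 with $W_1=b_1=1$, so that the hidden class means are $4$ and $4.5$. Under Rule B, for every $\nu$, the objective tends to zero and the forward loss is unbounded.

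### B. Noisy Labels

Fix an architecture with one hidden layer. Let the graph and features be arbitrary, and draw the labels independently with $\Pr(y_i=1)\in[0.7,0.99]$. These probabilities may depend on the features. With probability tending to one as $n\to\infty$, we have $m_2\ge1$ and $m_1-2m_2\ge0.05n$.

The architecture has finite VC dimension $v$ [15], so Sauer's lemma gives at most $(n+1)^v$ sets of the form $\{i:g_i>t\}$. The probability that one of them has at least $0.05n$ nodes, all in class 1, is at most $(n+1)^v\,0.99^{0.05n}$. Thus Assumption 2 holds with probability tending to one.

### C. An Intermediate Limit

Take three nodes, one per class, with features $1,1,2$. Use one hidden neuron and Rule B, initialize as in Section V-A with $b_L=0$, and break ties in (4) by a fixed entrywise rule. The first step changes $W_L$, so $E_1<h_0$. All pairs of classes have the same value of $h$, so Theorem 3 gives $E_\infty\le h(\{1,2\})$.

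The iterates are invariant under swapping nodes 1 and 2 together with their classes. Hence $w_1=w_2$ throughout, and the lower bound in Appendix E gives $E_\infty=h(\{1,2\})$. Partitions are therefore needed in Theorem 2.

## VI. Conclusion

For ReLU networks with cross-entropy, the stationary points of pdADMM-G are constant classifiers, and a vanishing objective does not show that the data have been fitted. These results are asymptotic, and they do not contradict the accuracies reported in [1] after 200 epochs. They indicate that progress should be judged by the forward loss, or that the penalties should depend on the weights, as in [8], [9].

Several cases remain open. We do not know whether the zero–one law holds under Rule A without a bound on $p_L$, or whether equality always holds in Theorem 2(3). Theorem 4 is proved for one hidden layer only. Our convergence results also do not cover $\rho\le4\nu$, or the quantized algorithm of [1], whose fixed grid breaks the rescaling symmetry.

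## References

[1] J. Wang, H. Li, Z. Chai, Y. Wang, Y. Cheng and L. Zhao, "Towards quantized model parallelism for graph-augmented MLPs based on gradient-free ADMM framework," arXiv:2105.09837.

[2] L. Chen, Z. Chen and J. Bruna, "On graph neural networks versus graph-augmented MLPs," ICLR, 2021.

[3] M. Carreira-Perpiñán and W. Wang, "Distributed optimization of deeply nested systems," AISTATS, 2014.

[4] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel and T. Goldstein, "Training neural networks without gradients: A scalable ADMM approach," ICML, 2016.

[5] J. Wang, F. Yu, X. Chen and L. Zhao, "ADMM for efficient deep learning with global convergence," KDD, 2019.

[6] J. Zeng, T. T.-K. Lau, S. Lin and Y. Yao, "Global convergence of block coordinate descent in deep learning," ICML, 2019.

[7] S. Akiyama, "Block coordinate descent for neural networks provably finds global minima," NeurIPS, 2025.

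[8] Y. Liu, Y. Gu and M. K. Ng, "Deep learning optimization using self-adaptive weighted auxiliary variables," arXiv:2504.21501.

[9] Y. Liu, M. K. Ng and Y. Gu, "A layer separation optimization framework for cross-entropy training in deep learning," arXiv:2604.23225.

[10] C. Zach and V. Estellers, "Contrastive learning for lifted networks," arXiv:1905.02507.

[11] F. Innocenti, E. M. Achour, R. Singh and C. L. Buckley, "Only strict saddles in the energy landscape of predictive coding networks?," NeurIPS, 2024.

[12] P. F. Kinghorn, B. Millidge and C. L. Buckley, "Preventing deterioration of classification accuracy in predictive coding networks," arXiv:2208.07114.

[13] S. S. Du, W. Hu and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," NeurIPS, 2018.

[14] G. Cerami, "Un criterio di esistenza per i punti critici su varietà illimitate," Rend. Ist. Lombardo Sci. Lett. A, vol. 112, 1978.

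[15] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," JMLR, vol. 20, 2019.

[16] B. O. Koopman and J. von Neumann, "Dynamical systems of continuous spectra," PNAS, vol. 18, 1932.

## Appendix

A *slope matrix* for $z_l$ is a matrix $D_l$ whose entries equal $1$ where $z_l>0$, equal $\alpha$ where $z_l<0$, and lie in $[\alpha,1]$ elsewhere. It satisfies $D_l\circ z_l=f(z_l)$. We also use the fact that every column of $G$ sums to zero.

### A. Proof of Theorem 1

Stationarity gives $s_l=0$, $u_l=\nu e_l$ and

$$\nu r_L=-G,\qquad r_l\mathbf 1=0,\qquad\nu r_lp_l^T=\lambda W_l .$$

For $l<L$ it also gives $e_l=W_{l+1}^Tr_{l+1}$ and $r_l=D_l\circ e_l$ for a slope matrix $D_l$. Take $l=L-1$. Then

$$\langle e_l,f(z_l)\rangle=\langle r_l,z_l\rangle=\|r_l\|^2+(\lambda/\nu)\|W_l\|^2 .$$

The columns of $r_L$ sum to zero and $p_L=e_l+f(z_l)$. Therefore

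$$\lambda\|\overline W_L\|^2=\nu\langle r_L,W_Lp_L\rangle=\nu\langle e_l,p_L\rangle\ge\nu\|e_l\|^2=\|W_L^TG\|^2/\nu .$$

(1) If $\lambda=0$, then $w_{y_i}=\sum_c\pi_{ci}w_c$ for every $i$. Choose $i$ so that $w_{y_i}$ is a row of largest norm. All $\pi_{ci}$ are positive, so strict convexity of the squared norm forces all rows to be equal.

(2) Column $i$ of $W_L^TG$ is $\pm(1-\pi_{y_ii})(w_1-w_2)$, and $\|\overline W_L\|^2=\|w_1-w_2\|^2/2$. Divide by $\|w_1-w_2\|^2$. ∎

### B. Proof of Lemma 1

At any point with $u_l=\nu e_l$,

$$L_\rho=R(z_L)+\frac\nu2\sum_{l\le L}\|r_l\|^2+\sum_{l<L}\Big(\frac\nu2\|e_l+s_l\|^2+\frac{\rho-\nu}2\|s_l\|^2\Big)>0.\tag{10}$$

By (7), steps (1) and (2) lower $L_\rho$ by at least $\frac12\sum\tau_l\|\Delta p_l\|^2$ and $\frac12\sum\theta_l\|\Delta W_l\|^2$. Step (3) does not raise it. Steps (4) and (5) lower it by at least $\frac\nu2\sum\|\Delta z_l\|^2$, by the proximal term and by strong convexity respectively. The $q$-step lowers it by $\frac{\rho+\nu}2\sum\|\Delta q_l\|^2$. The dual step raises it by

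$$\frac1\rho\sum_{l<L}\|\Delta u_l\|^2\le\frac{2\nu^2}\rho\sum_{l<L}\big(\|\Delta q_l\|^2+\|\Delta z_l\|^2\big).$$

Since $2\nu^2/\rho<\nu/2$, the descent inequality follows. Boundedness of the risk and residuals follows from (10) and $E_k\le E_0$. ∎

We also check that Rule B is compatible with (7). Suppose that

$$1/\eta_k\ge\max\big(\rho,\ \nu(1+\sqrt{2E_0/\rho})^2\big)\quad\text{for all }k,$$

and that (7) holds before iteration $k$. The bound on $\tau_l^k$ is immediate. Formula (10) still applies after step (1), so $\frac\rho2\|\Delta p_l\|^2\le E_k\le E_0$. Hence $\|p_l^{k+1}\|\le N_k(1+\sqrt{2E_0/\rho})$, which gives the bound on $\theta_l^k$.

### C. Proof of Lemma 2

Steps (3)–(6) of iteration $k-1$ give

$$s_l=O(\varepsilon_k),\qquad r_l\mathbf 1=O(\varepsilon_k),\qquad\nu r_L=-G,\qquad r_l=D_l\circ e_l+O(\varepsilon_k)\quad(l<L).\tag{11}$$

Indeed, $\rho s_l^k=\nu(e_l^k-e_l^{k-1})$ and $r_l^k\mathbf 1=(z_l^k-z_l^{k-1})\mathbf 1$. The third relation is the optimality condition of (5). The optimality condition of (4) is

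$$r_l^k=D_l\circ\big(q_l^{k-1}-f(z_l^k)\big)-(z_l^k-z_l^{k-1})$$

for a slope matrix $D_l$ of $z_l^k$, which gives the fourth.

Step (1) of iteration $k$ reads

$$\tau_{l+1}\Delta p_{l+1}=\nu W_{l+1}^Tr_{l+1}-\nu e_l-\rho s_l .\tag{12}$$

By (7), $\|W_l\Delta p_l\|=O(d_k)$. Both $r_l$ and $d_k$ are bounded, so pairing (2) with $W_l$ gives

$$\theta_l\langle\Delta W_l,W_l\rangle=\nu\langle r_l-W_l\Delta p_l,\ W_lp_l+W_l\Delta p_l\rangle=\nu\langle r_l,W_lp_l\rangle+O(\varepsilon_kP_k).\tag{13}$$

For $l=L$, pairing with $\overline W_L$ centers the columns of the second argument. The columns of $r_L$ already sum to zero, so the final expression in (13) is unchanged.

Now let $l<L$. The bias $b_l$ needs care, because it does not appear in $P_k$. Obtain $\tilde b_l$ from $b_l$ by setting entry $j$ to zero whenever row $j$ of $D_l$ vanishes. Every other row of $z_l$ has an entry $t$ with $|t|=O(|f(t)|)$: take any entry if $\alpha>0$, and a nonnegative entry if $\alpha=0$. Since $f(z_l)=p_{l+1}-s_l-e_l$ and $b_l\mathbf 1^T=z_l-W_lp_l-r_l$, we get $\tilde b_l=O(P_k)$.

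The matrix $\tilde z_l=r_l+W_lp_l+\tilde b_l\mathbf 1^T$ is therefore $O(P_k)$, and $D_l\circ\tilde z_l=f(z_l)$. By (11),

$$\langle e_l,f(z_l)\rangle=\langle D_l\circ e_l,\tilde z_l\rangle=\|r_l\|^2+\langle r_l,W_lp_l\rangle+O(\varepsilon_kP_k).$$

Pairing (12) with $p_{l+1}=s_l+e_l+f(z_l)$ now yields

$$\tau_{l+1}\langle\Delta p_{l+1},p_{l+1}\rangle=\nu\langle r_{l+1},W_{l+1}p_{l+1}\rangle-\nu\langle r_l,W_lp_l\rangle-\nu\|e_l\|^2-\nu\|r_l\|^2+O(\varepsilon_kP_k).$$

Substituting (13) for layers $l$ and $l+1$ proves (8). ∎

### D. Proof of Lemma 3

*Rule A.* By (7),

$$P_{k+1}-P_k\le\sum_l\Big(\|\Delta W_l\|\,(1+\|p_l^{k+1}\|)+(1+\|W_l^k\|)\,\|\Delta p_l\|\Big)=O(d_k).$$

Put $S_K=1+\sum_{k\le K}d_k$. Square summability gives $S_K=o(\sqrt K)$. The upper bounds in Rule A, together with $\|\Delta p_l\|=O(1)$, give $M_k=O(P_k)$. Hence

$$M_k=O(P_k)=O(S_k)=o(\sqrt k),\tag{14}$$

and $\frac1K\sum_{k\le K}\varepsilon_kM_k=O(S_K^2/K)\to0$. A nonnegative sequence whose averages tend to zero tends to zero along a set of density one [16]. Also, $M_k$ is bounded wherever $N_k$ is, and $\varepsilon_k\to0$. This proves both claims for Rule A.

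*Rule B.* Put $\Lambda_k=N_k^2/\eta_k$ and $t_k=\sum_{j<k}1/\Lambda_j$. By the Cauchy–Schwarz inequality,

$$N_k\le N_0+\sum_{j<k}d_j/\sqrt{\Lambda_j}=O\big(\sqrt{1+t_k}\big).\tag{15}$$

If $t_k$ were bounded, then $N_k$ would be bounded, and $\sum\eta_k=\infty$ would force $t_k\to\infty$. Hence $t_k\to\infty$. Since $P_k=O(N_k^2)$ and $\eta_k$ is bounded, we have $M_k^2=O(\Lambda_kN_k^2)$. Thus, for some $c_2>0$,

$$\sum_kM_k^{-2}\ge c_2\sum_k\frac{t_{k+1}-t_k}{1+t_k}\ge c_2\int_0^\infty\frac{dt}{1+t}=\infty .$$

Since $\sum\varepsilon_k^2<\infty$, it follows that $\liminf\varepsilon_kM_k=0$.

*Limits along a good set.* The quantities $|\theta_l\langle\Delta W_l,W_l\rangle|$ and $\tau_l\|\Delta p_l\|(1+\|p_l\|)$ are at most $\varepsilon_kM_k$. Thus (8) and (11) give $r_l,e_l,s_l\to0$ for $l<L$. Using $G=-\nu r_L$, the three limits in (9) follow from (12), (11) and (13), respectively. ∎

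### E. Proofs of Theorem 2 and Corollary 1

*The partition.* Fix a class $a$. Put $\varphi_c=\|w_c-w_a\|$ and $v_c=(w_c-w_a)/\varphi_c$, with $v_c=0$ if $\varphi_c=0$. For all classes $c,y$,

$$\varphi_c-\varphi_y-\langle v_y,w_c-w_y\rangle=\varphi_c-\langle v_y,w_c-w_a\rangle\ge0 .$$

For $y=a$ this expression equals $\varphi_c$. Take $y=y_i$, multiply by $\pi_{ci}$, and sum over $c$ and $i$. This gives

$$\sum_{i:\,y_i=a}\sum_c\pi_{ci}\varphi_c\le\sum_c\varphi_c\,(G\mathbf 1)_c-\sum_i\langle v_{y_i},(W_L^TG)_{\cdot i}\rangle .$$

Since $\varphi_c=O(P_k)$ and $\|v_c\|\le1$, the right side tends to zero along the good set by (9). Therefore $\pi_{ci}\|w_c-w_{y_i}\|\to0$ for all $c,i$.

Pass to a subset along which $\pi\to\pi^*$. Join classes $c$ and $y_i$ whenever $\pi^*_{ci}>0$, and let $\mathcal P$ consist of the connected components. Parts (1) and (2) follow.

*Upper bound.* Since $R(z_L)$ is bounded, $(z_L)_{ci}-(z_L)_{y_ii}$ is bounded above for all $c,i$. Every class contains a node, so

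$$|(b_L)_c-(b_L)_a|=O(P_k)\quad\text{for all }a,c.\tag{16}$$

Put $V=W_Lp_L+b_L\mathbf 1^T$ and $G^*=\pi^*-Y$. The entries of $G\mathbf 1$ sum to zero, so (9) and (16) give $\langle G,V\rangle\to0$ and $G^*\mathbf 1=0$.

The function $\Phi(z,V)=R(z)+\frac\nu2\|z-V\|^2$ is jointly convex, and its gradient at $(z_L,V)$ is $(0,G)$. By Lemma 3, $E_k=\Phi(z_L,V)+o(1)$ along the subset. For any fixed $(z',V')$, convexity therefore gives

$$E_\infty\le\Phi(z',V')-\langle G^*,V'\rangle .$$

In each block choose any vectors $\beta,\zeta_i$ as in Definition 2, and join the vectors $\beta$ into one vector in $\mathbb R^C$. If $c$ and $y_i$ lie in the same block, set $V'_{ci}=\beta_c$ and $z'_{ci}=(\zeta_i)_c$. Otherwise set $V'_{ci}=z'_{ci}=\beta_c-T$. Then $\langle G^*,V'\rangle=0$, because $G^*\mathbf 1=0$ and $G^*$ vanishes on the entries of the second kind. Letting $T\to\infty$ and taking the infimum over $\beta,\zeta_i$ gives $E_\infty\le h(\mathcal P)$.

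*Lower bound.* Suppose that $\langle w_c-w_a,(p_L)_{\cdot i}\rangle\to0$ for all $i$ and all $a,c$ in a common block. By part (1), this holds if $p_L$ is bounded. In each block $B$, fix $a\in B$ and put

$$\beta=\big((b_L)_c\big)_{c\in B},\qquad\zeta_i=\big((z_L)_{ci}-\langle w_a,(p_L)_{\cdot i}\rangle\big)_{c\in B}\quad(y_i\in B).$$

Deleting wrong-class logits and shifting the rest by a constant does not increase $\ell$. Also, $\zeta_i-\beta=((r_L)_{ci})_{c\in B}+o(1)$, and $r_L$ is bounded. By (10), $h(\mathcal P)\le E_k+o(1)$. This proves part (3). ∎

*Proof of Corollary 1.* (1) The given set meets a good set of density one in infinitely many iterations. Apply Theorem 2 to the intersection. Every block must be a single class, so $E_\infty=0$.

(2) Otherwise $N_k$ is bounded on an infinite set, which is good by Lemma 3. On it, all logit differences are bounded by (16), so $\pi$ stays away from zero. Theorem 2 then gives a partition with one block and $E_\infty=h_0$. This contradicts $E_\infty\le E_k<h_0$. ∎

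### F. Proofs of Theorem 3 and Corollary 2

Put $Q_k=\|\overline W_L\|^2-\|W_{L-1}\|^2-\|p_L\|^2$. Take the centered version of (8) with $l=L-1$ and divide it by $\Lambda_k$. Its left side is nonnegative, and $P_k/\Lambda_k=O(\eta_k)$. Expanding the squares gives

$$Q_{k+1}-Q_k\ge-O(\varepsilon_k\eta_k)-\|\Delta W_{L-1}\|^2-\|\Delta p_L\|^2\ge-O(\varepsilon_k\eta_k+d_k^2).$$

The errors are summable, because $\varepsilon_k$ and $\eta_k$ are square summable. Hence $Q_k$ is bounded below, and

$$\|p_L\|^2\le\|\overline W_L\|^2+O(1).$$

Take a partition and a subset from Theorem 2. If the partition has one block, then $\overline W_L\to0$ along the subset. Thus $p_L$ is bounded there, and $E_\infty=h_0$. Otherwise $E_\infty\le h(\mathcal P)$ for a partition with at least two blocks. When $C=2$, this value is zero. ∎

*Proof of Corollary 2.* The infimum defining $h_0$ is attained. Indeed, every class is present, so its objective is coercive modulo a common shift of all coordinates. At the initial point, $E_0=h_0$, $\nu r_L=-G$ and $G\mathbf 1=0$. Each column of $z_L$ is the unique minimizer for the given $b_L$, so each column of $G$ depends only on the label.

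Step (1) leaves every $p_l$ unchanged, and step (2) gives $\Delta W_L=-Gp_L^T/\theta_L$. The first row of this matrix is a nonzero multiple of the difference between the class means. Thus $d_0>0$ and $E_1<h_0$, and Theorem 3 applies. ∎

### G. Proof of Theorem 4

Let $\sigma_i=1$ on class 1 and $\sigma_i=-1$ on class 2. Put

$$w=w_1-w_2,\qquad\hat g_i=(z_2)_{1i}-(z_2)_{2i},\qquad\xi_i=\big(1+e^{\sigma_i\hat g_i}\big)^{-1}.$$

Column $i$ of $\nu r_2$ is $\sigma_i\xi_i(1,-1)^T$. Write $r,e,s$ for $r_1,e_1,s_1$, and put $H=\|r\|^2+\|e\|^2+\|s\|^2$. We have $f(z_1)-f(z_1-r)=\Theta\circ r$ for a matrix $\Theta$ with entries in $[0,1]$. Consequently,

$$\hat g_i-g_i=2\sigma_i\xi_i/\nu+\big\langle w,(s+e+\Theta\circ r)_{\cdot i}\big\rangle .\tag{17}$$

*Step 1: the output weights diverge.* Put $\omega=\min_i\sigma_i\hat g_i$. Since $\log(1+e^{-\omega})\le E_k\to0$,

$$\omega\ge\log(1/E_k)-O(1),\qquad\xi\to0.\tag{18}$$

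By Assumption 2, at every iteration some node has $\sigma_ig_i\le0$. At this node, (17) and (18) give $\|w\|\sqrt H\to\infty$. By (10) and $R(z_2)=-\sum_i\log(1-\xi_i)$, we have

$$H=O(E_k),\qquad E_k=O(H+\|\xi\|).$$

Hence $\|w\|^2E_k\to\infty$ and $\|w\|\to\infty$.

*Step 2: a subsequence with small relative errors.* Put $\gamma_k=\sqrt{\tau_2^k}\,\varepsilon_k$. By (11) and (12),

$$\nu e_{\cdot i}=\sigma_i\xi_iw+O(\gamma_k),\qquad r=D_1\circ e+O(\gamma_k),\qquad s=O(\gamma_k).\tag{19}$$

We claim that $\liminf\gamma_k/(\|w\|\|\xi\|)=0$. Suppose otherwise, so that $\|w\|\|\xi\|=O(\gamma_k)$ for large $k$. Then (19) gives $H=O(\gamma_k^2)$. Step 1 gives $1/\|w\|=O(\sqrt H)=O(\gamma_k)$, and so $\|\xi\|=O(\gamma_k^2)$. By Lemma 1,

$$E_{k+1}\le E_k=O(\gamma_k^2)=O\big(\tau_2^k(E_{k-1}-E_{k+1})\big).$$

Since $\tau_2^k\ge\rho$, there is $c_3>0$ with $\log(E_{k-1}/E_{k+1})\ge2c_3/\tau_2^k$ for large $k$. Summing gives $E_k=O(e^{-c_3T_k})$, where $T_k=\sum_{j<k}1/\tau_2^j$.

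Under Rule A, (14) gives $\|w\|^2=o(k)$ and $\tau_2^k=o(k)$, so $T_k/\log k\to\infty$. Under Rule B, $T_k=t_k\to\infty$, and (15) gives $\|w\|^2=O(1+T_k)$. In both cases $\|w\|^2E_k\to0$, which contradicts Step 1. This proves the claim.

From now on, work along a subsequence with $\gamma_k=o(\|w\|\|\xi\|)$. By (7), $\|w\|=O(\sqrt{\tau_2^k})$, so also $\varepsilon_k=o(\|\xi\|)$.

*Step 3: the two classes cannot balance.* Put $\chi_i=\|w\|^2\xi_i/(\nu\omega)$ and $\chi_{\max}=\max_i\chi_i$. Substituting (19) into (17), and using $\|w\|\to\infty$, gives

$$\frac{\sigma_i\hat g_i-\sigma_ig_i}{\omega}=\mu_i\chi_i+o(\chi_{\max}),\qquad\mu_i=1+\frac{\langle w,(\Theta\circ D_1)_{\cdot i}\circ w\rangle}{\|w\|^2}\in[1,2].\tag{20}$$

The relation $r_2\mathbf 1=O(\varepsilon_k)$ in (11) gives

$$\sum_i\sigma_i\chi_i=o(\chi_{\max}).\tag{21}$$

Suppose that $\mathcal R_k=o(\log(1/E_k))$. Then $\mathcal R_k=o(\omega)$ by (18). Every node satisfies $-\sigma_ig_i\le\mathcal R_k$. A node attaining $\chi_{\max}$ has $\sigma_i\hat g_i=\omega$, so (20) gives $\chi_{\max}\le1+o(1)$.

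All nodes of class 2 have $g_i\le\mathcal R_k$. By Assumption 2, so do at least $2m_2+1$ nodes of class 1. For each of these class-1 nodes, (20) gives $\chi_i\ge\frac12-o(1)$. Therefore

$$\sum_i\sigma_i\chi_i\ge\frac{2m_2+1}2-m_2-o(1)=\frac12-o(1).$$

This contradicts (21) and proves the first statement. The second follows from it and Theorem 3. ∎
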